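\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\qed}{\hfill$\Box$\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{0.8531 is the approximation threshold for scheduling\\ agreeable unreliable jobs with small side effects\\ on unrelated machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Largest-Z-ratio-First algorithm for unreliable jobs on identical machines has worst-case ratio $\lambda^*=0.85319\ldots$. We show that this number is also a limit of efficient computation. We allow unrelated machines, and we let a job create, besides its main task, side tasks with small failure probabilities on other machines. We assume that the risky tasks of each machine are agreeable: a lower success probability never comes with a lower Z-ratio. This covers weapon-target assignment (maximizing the value destroyed), with or without weak collateral damage. For every $\varepsilon>0$, a randomized polynomial-time algorithm achieves $\lambda^*-\varepsilon$ if the side effects are small enough. Achieving $\lambda^*+\varepsilon$ is NP-hard for every positive bound on the side effects. Budgeted allocation with small side effects has threshold $3/4$ in the same sense. When the side effects come from divisible jobs, the threshold is $e^{-1/e}$ for Nash social welfare and $(1+\sqrt2)/2$ for weighted completion time with equal Smith ratios.
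\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{Unreliable Job scheduling Problem} (UJP) \cite{ADPS}, $n$ jobs are distributed among $m$ machines and sequenced before processing starts. A job succeeds with a rational probability $\pi\in(0,1)$, independently of the others, and then pays a reward $r$. If it fails, its machine stops for good. The goal is to maximize the expected reward. Agnetis and Lidbetter \cite{AL} studied list scheduling on identical machines in non-increasing order of the \emph{Z-ratio} $Z=\pi r/(1-\pi)$. They proved that its worst-case ratio is
\begin{equation}\label{eq:star}
\lambda^*=\inf_{0<t\le1,\ \tau>0}\ \frac{1-te^{-\tau}}{1-te^{-\tau/t}},
\end{equation}
which they evaluated numerically as $0.85319\ldots$.

We consider a wider model, in which each job is run in one of a list of \emph{modes}. A mode creates at most one \emph{task} on each machine. Tasks have their own success probabilities and rewards, and behave like the jobs of UJP. Given $\sigma\ge0$, call a task \emph{safe} if $\pi\ge e^{-\sigma}$ and \emph{risky} otherwise. The problem UJP$(\sigma)$ consists of the instances in which
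\begin{itemize}
\item every mode creates at most one risky task, and
\item the risky tasks that can appear on the same machine are \emph{agreeable}, meaning that $\pi<\pi'$ implies $Z\ge Z'$.
\end{itemize}
The Z-ratios of safe tasks are arbitrary.

Agreeability holds if each machine has a single Z-ratio, a case that contains the worst instances of \cite{AL}. With one task per mode, this case is the weapon-target assignment problem \cite{Manne}. Jobs are weapons, machines are targets, $1-\pi$ is a kill probability, $Z$ is the value of the target, and the expected reward equals the expected value destroyed. Further safe tasks represent collateral damage.

Our main result is that $\lambda^*$ is the approximation threshold of UJP$(\sigma)$ as $\sigma$ tends to $0$. For each $\varepsilon>0$, the ratio $\lambda^*-\varepsilon$ is achievable for some $\sigma>0$, while $\lambda^*+\varepsilon$ is NP-hard for all $\sigma>0$. We prove this for a whole class of concave objectives, each with its own constant. Two questions are not settled here. The algorithm needs agreeability, so it does not give $\lambda^*$ for arbitrary Z-ratios on unrelated machines. The hardness proof needs side effects, so it does not apply when $\sigma=0$.

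Section \ref{sec:review} restates the problem in terms of loads and discusses earlier work. Section \ref{sec:alg} gives the algorithm, Section \ref{sec:hard} the hardness result, and Section \ref{sec:other} treats two further objectives.

\section{Unreliable jobs and machine loads}\label{sec:review}

Each machine should process its tasks by non-increasing Z-ratio \cite{ADPS}. Let $\zeta_1>\dots>\zeta_d$ be the Z-ratios of the tasks that can appear on a given machine, and let $\zeta_{d+1}=0$. Since $\pi r=Z(1-\pi)$, summation by parts, as in \cite[Lemma 3.1]{AL}, shows that the machine earns
\begin{equation}\label{eq:levels}
\sum_{k=1}^d(\zeta_k-\zeta_{k+1})\,(1-e^{-L_k})
\end{equation}
in expectation. Here $L_k$ is the sum of $-\ln\pi$ over its tasks with $Z\ge\zeta_k$.

Call $\phi:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is concave, non-decreasing and bounded, with $\phi(0)=0$ and $0<\phi'(0)<\infty$. An instance of the \emph{load problem} $\mathcal L(\phi,\sigma)$ has the following rational data.
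\begin{itemize}
\item There is a finite set of \emph{levels}. Level $k$ belongs to one machine and has a weight $c_k\ge0$.
\item Job $j$ has a list $E_j$ of modes, and each mode $e$ has a \emph{home} machine.
\item Mode $e$ puts a \emph{main load} $p_{ek}\ge0$ and a \emph{side load} $a_{ek}\in[0,\sigma]$ on each level $k$. The main load is zero unless $k$ belongs to the home of $e$.
\item The modes with the same home come in an order along which $p_{ek}$ is non-increasing for every $k$.
\end{itemize}
We seek a set $S$, containing one mode of each job, that maximizes
\[
\sum_k c_k\,\phi\Big(\sum_{e\in S}(p_{ek}+a_{ek})\Big).
\]
By \eqref{eq:levels}, UJP$(\sigma)$ is a load problem with $\phi(L)=1-e^{-L}$. Risky tasks give the main loads and safe tasks give the side loads. A mode with no risky task is given any home. The logarithms can be replaced by rational approximations from below that respect the order. This costs little, because $\phi((1-\varepsilon)L)\ge(1-\varepsilon)\phi(L)$.

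The constant attached to $\phi$ is
\begin{equation}\label{eq:lambda}
\lambda(\phi)=\inf\ \frac{\E\,\phi(\tau+\ell)}{\E\,\phi(s+\ell)},\qquad\text{where }\tau=\E\,s .
\end{equation}
The infimum is over all pairs $(s,\ell)$ of non-negative, possibly dependent, random variables with finitely many values and $\tau>0$. It measures the loss from replacing a load $s$, which may be coordinated with $\ell$, by its mean. A constant $s$ shows that $\lambda(\phi)\le1$.

The load problem is a case of monotone submodular maximization over a partition matroid, so the ratio $1-1/e$ is always achievable \cite{CCPV}. When modes can have large effects on many machines, this is best possible \cite{Feige}. With one task per mode and arbitrary Z-ratios, \eqref{eq:levels} is the Best Acceptance objective of Ekbatani et al.\ \cite{Lyft}, who show that $1-1/e$ can be exceeded. Kell and Sun \cite{KS} give curvature-dependent ratios for concave functions of loads. When every effect is a kill probability $q$, Barman, Fawzi and Ferm\'e \cite{BFF} find the threshold $(1-e^{-q})/q$, which tends to $1$ as $q\to0$. Our hardness result therefore comes from the interplay of small and large effects.

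For $\phi(L)=\min\{L,1\}$ and $\sigma=0$, the load problem includes budgeted allocation. There a ratio slightly above $3/4$ is achievable \cite{Kal}, and exceeding $15/16$ is NP-hard \cite{CG}. Our results show that arbitrarily small side effects destroy any improvement over $3/4$.

The algorithm starts from the rounding of Shmoys and Tardos \cite{ST}. That this rounding carries identical-machine ratios over to unrelated machines is known for other objectives \cite{KST,FL,FHL}. Lemmas \ref{lem:lp} and \ref{lem:slots} adapt the method of Feng, Hu and Li \cite{FHL}, and a quadratic case of the inequality in Lemma \ref{lem:lp} also appears in \cite{ASV}. For $\sigma=0$, our bound is essentially that method combined with \eqref{eq:levels} and Lemma \ref{lem:const}. Lemma \ref{lem:merge} is a variance form of the rounding of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}, and uses their idea of cutting alternating paths. The reduction in Section \ref{sec:hard} is modelled on Feige's partition systems \cite{Feige}. What is new is that the constants survive small side effects and then cannot be improved.

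\section{An approximation bound}\label{sec:alg}

Lemma \ref{lem:const} evaluates $\lambda(\phi)$ in two cases. Lemmas \ref{lem:lp} and \ref{lem:slots} give a relaxation and a rounding that would suffice if every side load were equal to its mean. The rounding may, however, correlate many jobs and so make the side loads fluctuate widely. Lemma \ref{lem:merge} prevents this by leaving a few jobs out, and Lemmas \ref{lem:missing} and \ref{lem:side} bound the resulting losses.

\begin{lemma}\label{lem:const}
If $\phi(L)=1-e^{-L}$ then $\lambda(\phi)=\lambda^*$. If $\phi(L)=\min\{L,1\}$ then $\lambda(\phi)=3/4$.
\end{lemma}
Proof. In the first case let $t=\E e^{-\ell}$, so that the numerator of \eqref{eq:lambda} is $1-te^{-\tau}$. Jensen's inequality with weights $e^{-\ell}/t$ gives
\[
\E e^{-\ell-s}\ \ge\ t\exp\big(-\E[se^{-\ell}]/t\big)\ \ge\ te^{-\tau/t}.
\]
Hence $\lambda(\phi)\ge\lambda^*$. For the converse, let $(s,\ell)$ be $(\tau/t,0)$ with probability $t$ and $(0,\Lambda)$ otherwise, and let $\Lambda\to\infty$.

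In the second case we may assume $\tau<1$. Let $z=\E\min\{\ell,1\}$ and $w=\tau+z\le2$. The denominator is at most $\min\{w,1\}$. The numerator is at least $\tau+(1-\tau)z\ge w-w^2/4\ge\frac34\min\{w,1\}$. Equality holds when $(s,\ell)$ is uniform on $\{(1,0),(0,1)\}$. \qed

In the next two lemmas, $\phi$ is any concave piecewise linear function on $[0,\infty)$ with finitely many pieces. For $h\ge0$, let $\gamma_h$ be its right derivative at $h$, let $A_h=\phi(h)-\gamma_hh$, and put
\[
g_h(p)=\begin{cases}\gamma_hp&\text{if }p\le h,\\ \phi(p)-A_h&\text{if }p\ge h.\end{cases}
\]
The function $g_h$ is concave with $g_h(0)=0$, so it is subadditive. Moreover,
\begin{equation}\label{eq:g}
\phi(p)\le A_h+g_h(p),\qquad g_h(p+y)\le g_h(p)+\gamma_hy\qquad(p,y\ge0).
\end{equation}
Let (LP) be the problem of maximizing $\sum_kc_ku_k$ subject to $x\ge0$, $\sum_{e\in E_j}x_e=1$ for every job $j$, and
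\begin{equation}\label{eq:lp}
y_k=\sum_ea_{ek}x_e,\qquad u_k\le A_h+\gamma_hy_k+\sum_ex_e\,g_h(p_{ek})\qquad\text{for all }k,h.
\end{equation}
The last constraint depends only on the piece of $\phi$ that contains $h$. Thus (LP) is a linear program of polynomial size.

\begin{lemma}\label{lem:lp}
The value of (LP) is at least the optimal value of the instance.
\end{lemma}
Proof. Let $x$ be the indicator vector of a solution $S$. By \eqref{eq:g} and subadditivity, $u_k=\phi(y_k+\sum_{e\in S}p_{ek})$ satisfies \eqref{eq:lp}. \qed

Fix an optimal solution $(x,y,u)$ of (LP). For each machine, lay out the modes with that home, in their given order, as consecutive intervals of lengths $x_e$. Cut this line into \emph{slots} of length $1$. All slots are \emph{full} except possibly the last.

Form a bipartite multigraph between jobs and slots, with one edge $f$ for each piece of an interval. The edge inherits the loads of its mode, and its weight $w_f$ is the length of the piece. By integrality of the bipartite matching polytope, we can compute in polynomial time a convex combination
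\begin{equation}\label{eq:dec}
w=\sum_{\nu=1}^N\beta_\nu\mathbf 1_{H_\nu},\qquad\beta_\nu>0,
\end{equation}
of matchings $H_\nu$, each covering all jobs and all full slots.

A \emph{transversal} of a machine consists of one edge from each of its full slots and at most one edge from its non-full slot. It may use a job more than once. A random transversal is \emph{unbiased} if it contains each edge $f$ of these slots with probability $w_f$.

\begin{lemma}\label{lem:slots}
Let $P$ be the main load put on level $k$ by an unbiased transversal $T$ of its machine. Then $y_k+P=\tau+\ell$, where $\tau\ge y_k$ is a constant and $\ell$ lies between $0$ and the largest main load in $T$. Furthermore, there is $h\in[\tau,\tau+\E\ell]$ such that $s=(h-\ell)^+$ satisfies
\[
\E s=\tau\qquad\text{and}\qquad u_k\le\E\,\phi(s+\ell).
\]
In particular, if $\phi$ is admissible then $\E\,\phi(y_k+P)\ge\lambda(\phi)\,u_k$.
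\end{lemma}
Proof. All loads refer to level $k$. Let $q_t$ be the main load that $T$ takes from slot $t$, or $0$ if it takes none. Let $\underline p_t$ be the smallest main load in slot $t$ if the slot is full, and $0$ otherwise. The order of the modes gives
\begin{equation}\label{eq:inter}
q_{t+1}\le\underline p_t\le q_t .
\end{equation}
Put $\tau=y_k+\sum_t\underline p_t$ and $\ell=\sum_t(q_t-\underline p_t)$. Then $0\le\ell\le q_1$ by \eqref{eq:inter}.

The continuous function $h\mapsto\E(h-\ell)^+$ lies between $h-\E\ell$ and $h$. It therefore equals $\tau$ at some $h\in[\tau,\tau+\E\ell]$. For this $h$, \eqref{eq:g} gives $g_h(q_1)\le g_h(\ell)+\gamma_h(q_1-\ell)$, and $g_h(q_t)\le\gamma_hq_t$ for $t\ge2$. Hence
\[
\gamma_hy_k+\sum_tg_h(q_t)\le g_h(\ell)+\gamma_h\tau .
\]
Take expectations, and use \eqref{eq:lp}, unbiasedness and $\tau=\E s$. This yields
\[
u_k\le\E\big[A_h+g_h(\ell)+\gamma_hs\big]=\E\,\phi(\max\{\ell,h\})=\E\,\phi(s+\ell).
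\]
The last claim follows from \eqref{eq:lambda} if $\tau>0$, and from $s=0$ if $\tau=0$. \qed

We now replace the matchings in \eqref{eq:dec} by a less correlated one. For a vector $a$ on the edges, write $a(R)=\sum_{f\in R}a_f$.

\begin{lemma}\label{lem:merge}
For rational $\delta\in(0,1)$, one can sample in polynomial time a matching $R$ such that $\Pr(f\in R)=(1-\delta)w_f$ for every edge $f$, and
\[
\operatorname{Var}a(R)\le\frac{9\sigma}{\delta}\,\E\,a(R)
\]
for every vector $a$ with entries in $[0,\sigma]$.
\end{lemma}
Proof. Let $B_\nu=\beta_1+\dots+\beta_\nu$ and $R_0=\emptyset$. In step $\nu=1,\dots,N$, delete each edge of $H_\nu$ independently with probability $\delta$, and call the remainder $H'_\nu$. Then treat the components of $R_{\nu-1}\triangle H'_\nu$ independently. In each one, with probability $\beta_\nu/B_\nu$, replace the edges of $R_{\nu-1}$ by those of $H'_\nu$. The result is a matching $R_\nu$, and we output $R=R_N$.

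Given $R_{\nu-1}$ and $H'_\nu$, the mean of $B_\nu a(R_\nu)$ is $B_{\nu-1}a(R_{\nu-1})+\beta_\nu a(H'_\nu)$. So, for every vector $a$,
\[
W_\nu=B_\nu\,a(R_\nu)+(1-\delta)\sum_{\nu'>\nu}\beta_{\nu'}a(H_{\nu'})
\]
is a martingale from $\mu=(1-\delta)\sum_fw_fa_f$ to $a(R)$. This gives the edge probabilities. For $a\ge0$ it also gives $B_\nu\,\E a(R_\nu)\le\mu$.

Now let $a$ have entries in $[0,\sigma]$. The deletions in step $\nu$ add at most $\sigma\beta_\nu(1-\delta)a(H_\nu)$ to the variance, and hence at most $\sigma\mu$ over all steps. The replacements in step $\nu$ have conditional variance
\[
\beta_\nu B_{\nu-1}\sum_C\big(a(C\cap H'_\nu)-a(C\cap R_{\nu-1})\big)^2\ \le\ \beta_\nu B_{\nu-1}\,\sigma\sum_{f\in R_{\nu-1}\triangle H'_\nu}a_f|C_f| ,
\]
where $C$ runs over the components and $C_f$ is the one containing $f$.

Condition on $R_{\nu-1}$ and on $f\in R_{\nu-1}\triangle H'_\nu$. If $f\in R_{\nu-1}\cap H_\nu$, then $|C_f|=1$. Otherwise, follow the alternating path or cycle of $R_{\nu-1}\triangle H_\nu$ from $f$ in both directions. In each direction the component stops at the first deleted edge, so it gains at most $2(1-\delta)/\delta+1$ edges in expectation. Thus $\E|C_f|\le4/\delta$. All the replacements together add at most
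\[
\frac{4\sigma}\delta\sum_\nu\beta_\nu B_{\nu-1}\big(\E a(R_{\nu-1})+(1-\delta)a(H_\nu)\big)\le\frac{8\sigma\mu}\delta
\]
to the variance. \qed

\begin{lemma}\label{lem:missing}
Let $\phi$ be admissible and piecewise linear, and let $\delta\le1/2$. If $P_R$ is the main load that $R$ puts on level $k$, then $\E\,\phi(y_k+P_R)\ge(1-2\delta)\lambda(\phi)\,u_k$.
\end{lemma}
Proof. For the analysis only, we complete $R$ to a transversal $T$ of the machine of $k$. If a slot of total weight $\omega$ is not covered by $R$, add at most one of its edges, choosing $f$ with probability $\delta w_f/(1-(1-\delta)\omega)$. These probabilities sum to at most $1$, and to exactly $1$ in a full slot. Overall, each edge $f$ is added with probability $\delta w_f$, so $T$ is unbiased.

Let $P$, $q_t$ and $\underline p_t$ be as in Lemma \ref{lem:slots}, and put $\tau_t=y_k+\underline p_1+\dots+\underline p_t$. For an edge $f$ of slot $t$ with main load $p_f$, let
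\[
d_f=\phi(\tau_{t-1}+p_f)-\phi(\tau_{t-1}).
\]
Insert the edges of $T$ slot by slot, starting from the load $y_k$. By concavity, edge $f$ raises $\phi$ by at most $d_f$, and skipping the added edges can only increase the gains of the other edges. Therefore $\phi(y_k+P)-\phi(y_k+P_R)$ is at most the sum of $d_f$ over the added edges. The mean of this sum is $\delta\,\E\sum_{f\in T}d_f$.

The edge of $T$ in slot $1$ has $d_f\le\phi(y_k+P)$. For the edge in slot $t\ge2$, \eqref{eq:inter} and concavity give $d_f\le\phi(\tau_{t-1})-\phi(\tau_{t-2})$. These bounds telescope to at most $\phi(y_k+P)$. The expected loss is thus at most $2\delta\,\E\,\phi(y_k+P)$, and Lemma \ref{lem:slots} completes the proof. \qed

\begin{lemma}\label{lem:side}
Let $\phi$ be admissible and linear on $[0,b]$, where $b>0$. Let $P,Y\ge0$ be possibly dependent random variables with finitely many values, with $\E Y=\mu$ and $\operatorname{Var}Y\le\kappa\mu$. Then
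\[
\E\,\phi(P+Y)\ge\big(1-\sqrt{\kappa/b}\,\big)\,\E\,\phi(P+\mu).
\]
\end{lemma}
Proof. Scale $\phi$ so that $\phi'(0)=1$, and let $W=\E\,\phi(P+\mu)\ge\phi(\mu)$. We may assume $\E\,\phi(P+Y)\le W$.

Suppose that $\mu\ge b$. Whenever $Y\le\mu$, concavity gives
\[
\phi(P+\mu)-\phi(P+Y)\le\phi(\mu)-\phi(Y)\le\phi(\mu)(1-Y/\mu).
\]
So the expected loss is at most $W\,\E|Y-\mu|/\mu\le W\sqrt{\kappa/b}$.

Suppose that $\mu<b$, so that $\mu=\phi(\mu)\le W$. The function $\psi(L)=L-\phi(L)$ is non-negative, $1$-Lipschitz and zero on $[0,b]$. Also $\Pr(P+Y>b)\le W/b$ by Markov's inequality. By the Cauchy--Schwarz inequality, the expected loss is
\[
\E[\psi(P+Y)-\psi(P+\mu)]\le\E\big[|Y-\mu|\,\mathbf 1_{P+Y>b}\big]\le\sqrt{\kappa\mu W/b}\le W\sqrt{\kappa/b}.
\]
\qed

These lemmas combine to give the first half of our result.

\begin{theorem}\label{thm:alg}
Fix an admissible $\phi$ and $\varepsilon>0$. There is $\sigma>0$ such that a randomized polynomial-time algorithm for $\mathcal L(\phi,\sigma)$ obtains in expectation at least $\lambda(\phi)-\varepsilon$ times the optimum. For $\mathcal L(\phi,0)$, a deterministic polynomial-time algorithm achieves the same ratio.
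\end{theorem}
Proof. First let $\phi$ be piecewise linear with rational data, and let $[0,b]$ be its first piece.

Suppose there are no side loads. Choosing $H_\nu$ with probability $\beta_\nu$ gives an unbiased transversal of every machine. By Lemmas \ref{lem:lp} and \ref{lem:slots}, the best of $H_1,\dots,H_N$ has ratio at least $\lambda(\phi)$.

With side loads, fix a rational $\delta\le1/6$ and let $\sigma=b\delta^3$. Sample $R$ as in Lemma \ref{lem:merge}. Give the unmatched jobs arbitrary modes, which cannot lower the value. The side load $Y$ that $R$ puts on level $k$ has mean $(1-\delta)y_k$, and Lemma \ref{lem:side} applies with $\kappa=9b\delta^2$. Using also concavity and Lemma \ref{lem:missing}, we get
\begin{align*}
\E\,\phi(P_R+Y)&\ge(1-3\delta)\,\E\,\phi(P_R+(1-\delta)y_k)\\
&\ge(1-3\delta)(1-\delta)(1-2\delta)\,\lambda(\phi)\,u_k\ \ge\ (1-6\delta)\,\lambda(\phi)\,u_k .
\end{align*}
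Summing over $k$ with weights $c_k$ gives the ratio $(1-6\delta)\lambda(\phi)$.

Now let $\phi$ be any admissible function, and let $\eta>0$. There is an admissible piecewise linear $\tilde\phi$ with rational data such that $\tilde\phi\le\phi\le(1+\eta)\tilde\phi$. To construct it, interpolate $\phi$ on a fine and long rational grid starting at $0$, and extend it by a constant. The result is a non-negative combination of functions $\min\{L,b'\}$, and we round the coefficients down slightly. Since $\lambda(\tilde\phi)\ge\lambda(\phi)/(1+\eta)$, running the algorithm for $\tilde\phi$ loses at most a further factor $(1+\eta)^2$. It remains to take $\delta$ and $\eta$ small. \qed

\section{A matching hardness bound}\label{sec:hard}

We reduce from \textsc{Label Cover}. An instance consists of a bipartite graph on $U\cup V$ in which all vertices of $V$ have the same degree $d$, two alphabets $\Sigma$ and $\Sigma'$, and a map $\theta_{uv}:\Sigma\to\Sigma'$ for every edge $uv$. The vertices of $U$ receive labels from $\Sigma$ and those of $V$ from $\Sigma'$. Edge $uv$ is satisfied if $\theta_{uv}$ sends the label of $u$ to the label of $v$. For every $\eta>0$ there are fixed alphabets for which it is NP-hard to tell whether all edges can be satisfied or at most a fraction $\eta$ of them \cite{ALMSS,Raz,Feige}.

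The idea is that a consistent labelling makes the side loads vary across machines like the variable $s$ in \eqref{eq:lambda}, leaving room for the large jobs. If no good labelling exists, almost every machine receives a side load close to $\tau$, whichever modes are chosen.

\begin{theorem}\label{thm:hard}
For every admissible $\phi$ and all $\sigma,\varepsilon>0$, it is NP-hard to approximate $\mathcal L(\phi,\sigma)$ with ratio $\lambda(\phi)+\varepsilon$. This holds even if each machine has one level, of weight $1$, and all side loads are at most $n^{-1/2}$.
\end{theorem}
Proof. By continuity, the infimum in \eqref{eq:lambda} is approached by uniform distributions on lists of rational pairs. So we can fix rational pairs $(s_i,\ell_i)$, indexed by $i\in\mathbb Z_D$, such that with $\tau=\frac1D\sum_is_i>0$,
\begin{equation}\label{eq:gap}
\sum_i\phi(\tau+\ell_i)\le\big(\lambda(\phi)+\varepsilon/2\big)\sum_i\phi(s_i+\ell_i).
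\end{equation}
Let $\bar s=\max_is_i$.

For every $v\in V$ and every function $\chi:\Sigma'\to\mathbb Z_D$, create a \emph{cell} of $D$ machines $(v,\chi,i)$, $i\in\mathbb Z_D$. Each cell has $D$ \emph{ordinary jobs}, with main loads $\ell_i$ and no side loads. Each of them can go to any machine of the cell.

For every $u\in U$, create $K$ \emph{spread jobs}, which have no main loads and one mode for each $\alpha\in\Sigma$. For each edge $uv$ and all $\chi$ and $i$, mode $\alpha$ puts the side load
\[
\frac1{dK}\,s_{\,i+\chi(\theta_{uv}(\alpha))}
\]
on machine $(v,\chi,i)$. No mode puts more than $\bar s/K$ on a machine, and $n$ grows linearly in $K$. A polynomially large $K$ therefore makes all side loads at most $\min\{\sigma,n^{-1/2}\}$.

\emph{Case 1: some labelling satisfies all edges.} Run all spread jobs of $u$ in the mode given by its label. If $v$ has label $\alpha'$, machine $(v,\chi,i)$ receives the side load $s_{i+\chi(\alpha')}$. Give it the ordinary job with the same index. Every cell then has value $\sum_i\phi(s_i+\ell_i)$.

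\emph{Case 2: no labelling satisfies more than a fraction $\eta$.} Take any solution. Let $z_u(\alpha)$ be the fraction of the spread jobs of $u$ that run in mode $\alpha$. Define a probability distribution on $\Sigma'$ by
\[
\mu_v(\alpha')=\frac1d\sum_{u\sim v}\ \sum_{\alpha:\,\theta_{uv}(\alpha)=\alpha'}z_u(\alpha).
\]
Label each $u$ at random according to $z_u$, and give each $v$ a label that maximizes $\mu_v$. The expected fraction of satisfied edges is the average over $v$ of $\max_{\alpha'}\mu_v(\alpha')$. So this average is at most $\eta$.

The side load of machine $(v,\chi,i)$ is $y=\sum_{\alpha'}\mu_v(\alpha')\,s_{i+\chi(\alpha')}$. For uniformly random $\chi$, the variables $s_{i+\chi(\alpha')}$ are independent with mean $\tau$. Hence
\[
\E_\chi(y-\tau)^2\le\bar s^{\,2}\sum_{\alpha'}\mu_v(\alpha')^2\le\bar s^{\,2}\max_{\alpha'}\mu_v(\alpha').
\]
It follows that the average of $|y-\tau|$ over all machines is at most $\bar s\sqrt\eta$.

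Let $y_i$ and $P_i$ be the side and main loads of the machines of one cell. The function $P\mapsto\phi(\tau+P)-\phi(\tau)$ is subadditive, and the cell has as many ordinary jobs as machines. Thus
\[
\sum_i\phi(y_i+P_i)-\phi'(0)\sum_i|y_i-\tau|\ \le\ \sum_i\phi(\tau+P_i)\ \le\ \sum_i\phi(\tau+\ell_i).
\]
The average value of a cell is therefore at most $\sum_i\phi(\tau+\ell_i)+\phi'(0)D\bar s\sqrt\eta$. By \eqref{eq:gap}, for small $\eta$ this is less than $\lambda(\phi)+\varepsilon$ times the value in Case 1. \qed

We can now state the result for unreliable jobs.

\begin{corollary}\label{cor:main}
Let $\varepsilon>0$.
\begin{enumerate}
\item UJP$(0)$, and in particular weapon-target assignment, has a deterministic polynomial-time $(\lambda^*-\varepsilon)$-approximation.
\item For some $\sigma>0$, UJP$(\sigma)$ has a randomized polynomial-time $(\lambda^*-\varepsilon)$-approximation. So does UJP$(n^{-1/2})$.
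\item It is NP-hard to achieve the ratio $\lambda^*+\varepsilon$ for UJP$(\sigma)$ with any fixed $\sigma>0$, and for UJP$(n^{-1/2})$, even if all Z-ratios equal $1$.
\end{enumerate}
\end{corollary}
Proof. Parts 1 and 2 follow from Lemma \ref{lem:const} and Theorem \ref{thm:alg}. If $n^{-1/2}$ exceeds the $\sigma$ of that theorem, then $n$ is bounded and we enumerate all solutions.

For part 3, take the instances of Theorem \ref{thm:hard} with $\phi(L)=1-e^{-L}$. Turn each positive load $p$ into a task with a rational $\pi$ such that $(1-\eta)p\le-\ln\pi\le p$, and with reward $(1-\pi)/\pi$. All Z-ratios are then $1$. The value of every solution changes by a factor in $[1-\eta,1]$, and $\eta$ can be taken arbitrarily small. \qed

\section{Two further objectives}\label{sec:other}

Some objectives have no natural scale against which a side load can be called small. For these we let the side effects come from divisible jobs. Each machine has one level. An \emph{ordinary} job $j$ must be assigned to one machine $i$ from its list, where it adds a load $p_{ij}$. A \emph{divisible} job has a list of modes, each an arbitrary non-negative load vector, and is split among them in any proportions that sum to $1$. Let $L_i$ be the total load of machine $i$, and let $Q_i$ be the sum of $p_{ij}^2$ over its ordinary jobs.

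The first objective is to maximize the Nash social welfare $(\prod_iL_i)^{1/m}$. Without divisible jobs, the ratio $e^{-1/e}$ was obtained in \cite{BKV} and recently exceeded in \cite{Vis}. The second is to minimize $\frac12\sum_i(L_i^2+Q_i)$, the total weighted completion time when weights equal processing times. Without divisible jobs, \cite{KST} comes arbitrarily close to the ratio $\rho=(1+\sqrt2)/2$ of Kawaguchi and Kyan \cite{KK}.

\begin{theorem}\label{thm:other}
Consider instances with ordinary and divisible jobs, and let $\varepsilon>0$. There are deterministic polynomial-time algorithms with ratio $e^{-1/e}-\varepsilon$ for the first objective and $\rho+\varepsilon$ for the second. The ratios $e^{-1/e}+\varepsilon$ and $\rho-\varepsilon$ are NP-hard to achieve.
\end{theorem}
Proof. In (LP), count the loads of divisible jobs as side loads and keep these jobs fractional. Round only the ordinary jobs, and return the best matching in \eqref{eq:dec}. The case of optimum zero is trivial. Otherwise we can compute $\Gamma\ge1$, of polynomial bit length, such that all loads are at most $\Gamma$ and the optimum is at least $1/\Gamma$. The functions $\phi$ below come from interpolation on geometric grids of polynomial size. We take $\varepsilon$ small, and errors of order $\varepsilon$ are absorbed by rescaling it.

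For the first objective, add $\xi=\varepsilon(2\Gamma)^{-2m}$ to the side load of every machine. Let $\phi$ be concave, piecewise linear and within $\varepsilon$ of $\ln$ on $[\xi,2\Gamma]$. In the notation of Lemma \ref{lem:slots},
\[
\ln\frac{s+\ell}{\tau+\ell}\le\frac sh\ln\frac h\tau .
\]
This is clear for $\ell\ge h$. For $\ell\in[0,h]$, the left side is convex in $\ell$, the right side is affine, and the inequality holds at both ends. The mean of the right side is $(\tau/h)\ln(h/\tau)\le1/e$.

So the shifted loads of the best matching have geometric mean at least $e^{-1/e-2\varepsilon}$ times the optimum, and hence at least $1/(2\Gamma)$. Each of them is then at least $(2\Gamma)^{-2m}$, and removing $\xi$ loses at most a factor $1-\varepsilon$.

For the second objective, take a concave piecewise linear $\phi$ with $L^2\le-\phi(L)\le(1+\varepsilon)L^2+\varepsilon/(m\Gamma)$ on $[0,\Gamma]$. Subtract the linear term $\sum_iQ_i$ from the objective of (LP). Expanding both sides verifies the identity
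\begin{multline}\label{eq:sos}
\rho(s+\ell)^2+(\rho-1)\ell^2-(\tau+\ell)^2+(2+\sqrt2)\,\tau(\tau-s)\\
=2\rho\Big(\tau-\frac s{\sqrt2}-\frac\ell{2\rho}\Big)^2+s\ell .
\end{multline}
The right side is non-negative, and Lemma \ref{lem:slots} gives $\E s=\tau$ and $\ell^2\le Q_i$. Therefore
\[
\E[L_i^2+Q_i]\le\rho\,\E[(s+\ell)^2+Q_i]\le\rho\,(-u_i+\E Q_i).
\]
Summing over $i$ and applying Lemma \ref{lem:lp} gives the ratio $\rho+O(\varepsilon)$.

For hardness, use the reduction of Theorem \ref{thm:hard} with one divisible job for each $u\in U$. Case 2 there used only the fractions $z_u$, so the average of $|y-\tau|$ is again at most $\bar s\sqrt\eta$. In place of the bound involving $\phi'(0)$, use
\begin{align*}
\ln(y+P)&\le\ln(\tau+P)+|y-\tau|/\tau,\\
(y+P)^2&\ge(\tau+P)^2-2\Big(\tau+\sum_i\ell_i\Big)|y-\tau|.
\end{align*}
The subadditivity step holds for both $\ln L$ and $-L^2$. The gap thus tends to the ratio between the objective at loads $\tau+\ell_i$ and at loads $s_i+\ell_i$.

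It remains to choose the pairs, which we take to be rational approximations of the following. For the first objective, $(s,\ell)$ is $(e,0)$ with probability $1/e$ and $(0,\Lambda)$ otherwise. The gap tends to $e^{-1/e}$ as $\Lambda\to\infty$. For the second, $(s,\ell)$ is $(\sqrt2,0)$ with probability $1/\sqrt2$ and $(0,2\rho)$ otherwise. Then $\tau=1$ and the right side of \eqref{eq:sos} vanishes, so the gap is $\rho$. \qed

Table \ref{tab:thr} collects the four thresholds. The first two rows follow from Lemma \ref{lem:const} and Theorems \ref{thm:alg} and \ref{thm:hard}, and the last two from Theorem \ref{thm:other}.

\begin{table}[htb!]
\centering
\caption{Approximation thresholds on unrelated machines with side effects.}\label{tab:thr}
\medskip
\begin{tabular}{lll}
\hline
Problem & Side effects & Threshold\\
\hline
Agreeable unreliable jobs; weapon-target assignment & small & $0.85319\ldots$\\
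Budgeted allocation & small & $3/4$\\
Nash social welfare & divisible & $e^{-1/e}$\\
Weighted completion time, equal Smith ratios & divisible & $(1+\sqrt2)/2$\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{ADPS} A. Agnetis, P. Detti, M. Pranzo and M.S. Sodhi, Sequencing unreliable jobs on parallel machines, \emph{Journal of Scheduling} 12 (2009).

\bibitem{AL} A. Agnetis and T. Lidbetter, The Largest-Z-ratio-First algorithm is 0.8531-approximate for scheduling unreliable jobs on $m$ parallel machines, \emph{Operations Research Letters} 48 (2020).

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, \emph{Journal of the ACM} 45 (1998).

\bibitem{ASV} M. von Aspern, A.S. Schulz and E. Vairo, Via a new LP relaxation: stronger performance guarantees for WSEPT, and an LP-based proof of Kawaguchi \& Kyan, arXiv:2611.30731 (2026).

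\bibitem{BFF} S. Barman, O. Fawzi and P. Ferm\'e, Tight approximation guarantees for concave coverage problems, arXiv:2010.00970 (2020).

\bibitem{BKV} S. Barman, S.K. Krishnamurthy and R. Vaish, Finding fair and efficient allocations, \emph{Proceedings of EC} (2018).

\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al and J. Vondr\'ak, Maximizing a monotone submodular function subject to a matroid constraint, \emph{SIAM Journal on Computing} 40 (2011).

\bibitem{CG} D. Chakrabarty and G. Goel, On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP, \emph{SIAM Journal on Computing} 39 (2010).

\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen, Multi-budgeted matchings and matroid intersection via dependent rounding, \emph{Proceedings of SODA} (2011).

\bibitem{Lyft} F. Ekbatani, R. Niazadeh et al., Non-exclusive notifications for ride-hailing at Lyft I: single-cycle approximation algorithms, arXiv:2603.21533 (2026).

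\bibitem{Feige} U. Feige, A threshold of $\ln n$ for approximating set cover, \emph{Journal of the ACM} 45 (1998).

\bibitem{FHL} Y. Feng, W. Hu and S. Li, New convex programming technique for Nash social welfare and scheduling, arXiv:2604.24120 (2026).

\bibitem{FL} Y. Feng and S. Li, A note on approximating weighted Nash social welfare with additive valuations, arXiv:2404.15607 (2024).

\bibitem{Kal} C. Kalaitzis, An improved approximation guarantee for the maximum budgeted allocation problem, arXiv:1511.09293 (2015).

\bibitem{KST} C. Kalaitzis, O. Svensson and J. Tarnawski, Unrelated machine scheduling of jobs with uniform Smith ratios, \emph{Proceedings of SODA} (2017).

\bibitem{KK} T. Kawaguchi and S. Kyan, Worst case bound of an LRF schedule for the mean weighted flow-time problem, \emph{SIAM Journal on Computing} 15 (1986).

\bibitem{KS} N. Kell and K. Sun, Approximations for allocating indivisible items with concave-additive valuations, arXiv:2109.00081 (2021).

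\bibitem{Manne} A.S. Manne, A target-assignment problem, \emph{Operations Research} 6 (1958).

\bibitem{Raz} R. Raz, A parallel repetition theorem, \emph{SIAM Journal on Computing} 27 (1998).

\bibitem{ST} D.B. Shmoys and \'E. Tardos, An approximation algorithm for the generalized assignment problem, \emph{Mathematical Programming} 62 (1993).

\bibitem{Vis} V. Viswanathan, A better-than-$e^{1/e}$ approximation algorithm for Nash social welfare under additive valuations, arXiv:2607.13340 (2026).

\end{thebibliography}

\end{document}
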